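# A SHORT PROOF OF VAN SLYKE'S DUALITY THEOREM, WITH A CORRECTED CONVERGENCE THEOREM FOR THE GENERALIZED SIMPLEX METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $K\subset E^{m+1}$ be a closed convex set which lies above some non-vertical hyperplane and whose relative interior meets the vertical axis $L$. Van Slyke's duality theorem says that $K\cap L$ has a lowest point, and that a non-vertical hyperplane supports $K$ there. We prove it by taking the highest hyperplane beneath $K$ and minimizing one quadratic function. No separation theorem is used.

We also give a short proof that, for such $K$, the generalized simplex method converges, the prices doing so on a subsequence. We require either that the generating set of $K$ be compact, or that it be truncated at radii $r_k\uparrow\infty$ with $\sum r_k^{-m}=\infty$. Some restriction is necessary. With the original radii $r_k=k$, and a suitable choice among tied optimal bases, the method can fail when $m=4$.

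## Introduction

Van Slyke [14] treats linear programming, convex programming, decomposition and a class of control problems as instances of one problem: finding the lowest point of a closed convex set on a line. The dual problem asks for the hyperplane beneath the set which crosses the line as high as possible. His duality theorem [14, II.2.9] states that, if the set is bounded below and regular, both problems have solutions and the two heights agree.

The usual proofs start from the primal problem and construct the hyperplane. In [14] this takes five stages:

1. Exterior points are separated from the set by a nearest point argument.
2. A limit of separating hyperplanes gives a supporting hyperplane.
3. The construction is repeated in the affine hull, to get strict inequality on the relative interior.
4. A non-vertical hyperplane is obtained, in two cases.
5. The hyperplane is normalized and shown to be optimal.

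The textbook proof that subgradients exist rests on the same separation theory [11, §§11, 23]. Other proofs replace separation by an induction on the coordinates, as in the Hahn–Banach argument and in [1, 3], or by a sequence of penalty problems whose parameter tends to infinity [2].

We start from the dual problem instead. A highest hyperplane exists by compactness. Minimize over $K$ the height above that hyperplane plus half the squared distance to $L$. If the minimizer were off $L$, its first order condition would exhibit a higher hyperplane. So the minimizer is on $L$, and it solves the primal problem.

The proof thus consists of two extrema on compact sets and one derivative. It needs no induction, no sequence of auxiliary problems and no division into cases. The coefficient of the objective equals 1 throughout, so a vertical hyperplane never has to be excluded.

Section 1 fixes notation and Section 2 proves the duality theorem under exactly the hypotheses of [14]. Sections 3 and 4 concern the companion convergence theorem [14, II.3.7]. We prove it as stated when the generating set is compact or $m=1$, and in general with more slowly growing truncation radii. Section 4 shows that the original statement is false in its full generality. Earlier sources of the ideas are given in the Acknowledgments.

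Statements and formulas share one numbering within each section, and /// closes a proof.

## 1. The problem and its dual

Write points of $E^{m+1}$, $m\ge1$, as $P=(t,y)$ with $t$ real and $y\in E^m$. Let $U_0=(1,0)$ and let $L$ be the line $y=0$. For a closed convex set $K$, the two problems of [14] are

$$\text{Maximize } Z\quad\text{subject to}\quad U_0Z+P=0,\quad P\in K,\tag{1.1}$$

$$\text{Minimize } \mu\quad\text{subject to}\quad \pi_0=1,\quad \pi P+\mu\ge0\ \text{ for all }P\in K.\tag{1.2}$$

Problem (1.1) asks for the lowest point $(-Z,0)$ of $K\cap L$. With $\pi=(1,p)$ and $\mu=-c$, the constraint of (1.2) reads

$$t+p\cdot y\ \ge\ c\qquad\text{for all }(t,y)\in K.\tag{1.3}$$

**1.4 Definitions:** A pair $(p,c)$ satisfying (1.3) is a *floor* of $K$, of *height* $c$. The set $K$ is *bounded below* if it has a floor, and *regular* if $L$ meets its relative interior. We write $V(K)$ for the linear span of the vectors $y$ with $(t,y)\in K$.

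Projecting $p$ orthogonally on $V(K)$ does not affect (1.3), so we may always take $p\in V(K)$.

**1.5 Remark:** By (1.3), no floor is higher than any point of $K\cap L$. Hence if $(p,c)$ is a floor and $(c,0)\in K$, both are optimal and $\operatorname{Max}Z=\operatorname{Min}\mu=-c$.

## 2. The duality theorem

The first lemma supplies a highest floor, and the second tries to raise it.

**2.1 Lemma:** *Let $K$ be convex and regular, and let $c_0$ be real. The floors $(p,c)$ with $p\in V(K)$ and $c\ge c_0$ form a compact set.*

**Proof:** The set is closed. Let $(a,0)$ be a relative interior point of $K$, so that $c_0\le c\le a$. Given $(t,y)\in K$, there is an $s>0$ for which both points $(a,0)\pm s(t-a,y)$ lie in $K$. Inserting them in (1.3) gives

$$s\,|t-a+p\cdot y|\ \le\ a-c_0 .$$

So $p\cdot y$ is bounded over the floors in question. Letting $y$ run through a basis of $V(K)$ bounds $p$. ///

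**2.2 Lemma:** *Let $(p,c)$ be a floor of a non-empty closed convex set $K$. There is a point $(t^*,y^*)\in K$ such that $(p+y^*,c')$ is a floor, where*

$$c'=t^*+(p+y^*)\cdot y^*\ \ge\ c+\|y^*\|^2.\tag{2.3}$$

**Proof:** Let $\varphi(t,y)=t+p\cdot y+\tfrac12\|y\|^2$. On $K$, the inequality $\varphi\le M$ implies $\|y\|^2\le2(M-c)$ and $c\le t+p\cdot y\le M$, so it defines a compact set. Hence $\varphi$ attains its minimum over $K$ at some $(t^*,y^*)$. Its derivative there along the segment to any $(t,y)\in K$ is non-negative:

$$(t-t^*)+(p+y^*)\cdot(y-y^*)\ \ge\ 0 .$$

This says that $(p+y^*,c')$ is a floor. The inequality in (2.3) is (1.3) at the point $(t^*,y^*)$. ///

**2.4 Theorem (Duality):** *If the closed convex set $K$ is bounded below and regular, then (1.1) and (1.2) have optimal solutions and $\operatorname{Max}Z=\operatorname{Min}\mu$.*

**Proof:** A floor exists, so by 2.1 there is a highest one, $(p,c)$. Apply 2.2 to it. Since $c'\le c$, (2.3) forces $y^*=0$ and $t^*=c$. Thus $(c,0)\in K$, and 1.5 applies. ///

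This completes the proof of the main theorem. Lemma 2.2 also gives the larger part of the alternatives which [14, II.2.13] lists for sets that need not be regular. We include them for completeness; they are not used later.

**2.5 Theorem:** *Let $K$ be closed and convex. If both problems are feasible, then $\operatorname{Max}Z=\operatorname{Inf}\mu$. If only (1.2) is feasible, then $\operatorname{Inf}\mu=-\infty$. If only (1.1) is feasible, then $\operatorname{Sup}Z=+\infty$.*

**Proof:** For the first two assertions it suffices, by 1.5, to show that $(c^*,0)\in K$ whenever the heights of the floors have a finite supremum $c^*$. In that case $K$ is non-empty. Starting from any floor $(p^0,c_0)$, repeated use of 2.2 gives points $(t_k,y^k)\in K$ and floors $(p^k,c_k)$ with

$$p^k=p^{k-1}+y^k,\qquad c^*\ge c_k=t_k+p^k\cdot y^k\ge c_{k-1}+\|y^k\|^2 .$$

Hence $y^k\to0$. Summing the inequalities $2p^k\cdot y^k\ge\|p^k\|^2-\|p^{k-1}\|^2$ shows that $\limsup p^k\cdot y^k\ge0$, so $\liminf t_k\le c^*$. Also $t_k\ge c_0-p^0\cdot y^k$. Therefore a subsequence of $(t_k,y^k)$ tends to a point $(t,0)\in K$ with $t\le c^*$, and $t=c^*$ by 1.5.

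For the last assertion we argue as in [14]. If $\operatorname{Sup}Z$ is finite, then $K\cap L$ has a lowest point $Q$. Let $P^*$ be the point of $K$ nearest to $Q-U_0$, and put $n=P^*-Q+U_0\neq0$. Then $n\cdot(P-P^*)\ge0$ on $K$. Taking $P=Q$ gives $n_0\ge\|n\|^2>0$, so division by $n_0$ produces a floor. ///

## 3. Convergence of the generalized simplex method

Let $K$ be closed, convex, regular and bounded below. As in [14], it is presented in the form

$$K=\operatorname{conv}K^1+\operatorname{cone}A^1,\qquad A^1\text{ compact}.\tag{3.1}$$

A *column* is either a point of $K$, to which we attach $d=1$, or a direction in $A^1$, to which we attach $d=0$. Let $S(r)$ be the closed ball of radius $r$ about the origin, and fix radii $0<r_1\le r_2\le\cdots$ tending to infinity. The choice in [14] is $r_k=k$.

The method starts from finitely many points of $K$ whose convex hull $K_0$ is regular and has $V(K_0)=V(K)$. The non-degenerate basis assumed in [14] is such a set, because its $y$-parts span $E^m$ and a strictly positive convex combination of its points lies on $L$. Iteration $k$ has two steps.

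*Restricted master.* Let $K_k$ be the convex hull of the points in hand plus the cone of the directions in hand, so that $K_0\subset K_k\subset K$. Problem (1.1) for $K_k$ is a feasible and bounded linear program. The simplex method returns the lowest point $(c_k,0)$ of $K_k\cap L$ and prices $p^k$, which we take in $V(K)$, such that the *reduced cost*

$$f_k=t+p^k\cdot y-d\,c_k\tag{3.2}$$

is non-negative on every column in hand.

*Pricing.* Minimize $f_k$ over the directions in $A^1$, and also over the points in $K^1\cap S(r_k)$. For each minimum which is negative, adjoin a minimizing column. Any finite number of further columns may be adjoined as well.

As in [14], the minima over non-empty sets are assumed to be attained, which is automatic when $K^1$ is closed. A retry with a larger ball counts as an iteration with an unchanged master. A run which stops, because nothing in $K^1$ or $A^1$ has negative reduced cost, is regarded as repeating its last master forever.

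**3.3 Theorem (Convergence):** *In this setting, suppose that $K^1$ is compact or that $\sum r_k^{-m}=\infty$. Then $(c_k,0)$ converges to the optimal point of (1.1), and a subsequence of $(\pi^k,\mu^k)=((1,p^k),-c_k)$ converges to an optimal solution of (1.2).*

**Proof:** The $c_k$ are non-increasing and bounded below. They converge to some $c$, and $(c,0)\in K$ because $K$ is closed. Each $(p^k,c_k)$ is a floor of $K_0$, so the $p^k$ are bounded by 2.1.

By hypothesis, the columns priced at iteration $k$ have norm at most $\rho_k$, for some positive non-decreasing sequence with $\sum\rho_k^{-m}=\infty$. (If $K^1$ is compact, take $\rho_k$ constant.) Let $-e_k$ be their least reduced cost if this is negative, and let $e_k=0$ otherwise. A column adjoined at iteration $k$ has $f_l\ge0$ for every $l>k$. Evaluating $f_l-f_k$ on it gives

$$e_k\ \le\ \rho_k\|p^l-p^k\|+(c_k-c)\qquad(l>k).\tag{3.4}$$

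Suppose $\liminf e_k>\delta>0$. Then $\|p^l-p^k\|\ge\delta/\rho_k$ for all large $k$ and all $l>k$. For large $k$, the open balls in $E^m$ with centers $p^k$ and radii $\delta/(2\rho_k)$ are therefore disjoint. They lie in a bounded set and have infinite total volume, which is impossible.

Hence $e_k\to0$ and $p^k\to p$ along some subsequence. Every member of $K^1$ or $A^1$ is priced at all late iterations. In the limit, $t+p\cdot y\ge c$ on $K^1$ and $t+p\cdot y\ge0$ on $A^1$. By (3.1), $(p,c)$ is a floor of $K$, and 1.5 applies. ///

**3.5 Remarks:** The radii $r_k=k$ are covered when $K^1$ is compact (the "compact enough" case of [14]) and when $m=1$. The radii $r_k=k^{1/m}$ are covered in every case.

If $K^1$ is compact, every accumulation point of the prices is optimal. Indeed, (3.4) applied to consecutive terms of a convergent subsequence shows that $e_k\to0$ along it.

## 4. A counterexample for the original radii

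The proof of [14, II.3.7] multiplies the column generated at iteration $k$ by a difference of prices tending to zero, and concludes that the product tends to zero. That step is not justified when the column may have norm $k$. We show that the conclusion itself can fail.

**4.1 Theorem:** *For $m=4$ and $r_k=k$, there is a closed convex set, regular and bounded below, on which some run of the method has $\lim c_k$ strictly above the optimal height. The run starts from a non-degenerate basis and always uses the prices of an optimal basis.*

**Proof:** For a small $\varepsilon\in(0,\tfrac12)$, to be fixed below, let

$$K^1=K=\Big\{(t,y):\ t\ge\sqrt{\|y\|^2+\varepsilon^2}-1-2\varepsilon\Big\},\qquad A^1=\{(1,u):\|u\|=1\}.$$

The origin is interior to $K$, the pair $(0,-1-\varepsilon)$ is a floor, and the optimal point is $(-1-\varepsilon,0)$. Moreover,

$$\{t\ge\|y\|\}\ \subset\ K\ \subset\ \{t>\|y\|-1-2\varepsilon\}.\tag{4.2}$$

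Start from five points $(0,y^j)$, where the $y^j$ have norm $\frac12$ and form a regular simplex centered at $0$. Then $p^1=0$ and $c_1=0$, and the first iteration adjoins only the point $(-1,0)$. We show by induction that, for every $k\ge2$, we have $c_k=-1$ and can choose $\|p^k\|>1$. Assume this for the iterations $i$ with $2\le i<k$.

*The points adjoined are far out.* Iteration $i$ adjoins a point $(t,y)$, since $(-1-\varepsilon,0)\in S(i)$ has negative reduced cost. Because $\|p^i\|>1$, the function $f_i$ is unbounded below on $K$ and so has no local minimum there. Hence $\|(t,y)\|=i$.

Now use (4.2). If $t<0$, then $|t|+\|y\|<2\le i$, which is impossible. If $t>\|y\|$, then $t$ could be lowered within $K\cap S(i)$, contrary to minimality. So $0\le t\le\|y\|$, and therefore $\|y\|\ge i/2$.

*They exclude few prices.* Put $w=y/\|y\|$. For a unit vector $p$, (4.2) gives

$$t+p\cdot y+1\ >\ \|y\|(1+p\cdot w)-2\varepsilon\ \ge\ \tfrac i4\|p+w\|^2-2\varepsilon .$$

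So the reduced cost of this point at $(p,-1)$ is positive unless $p$ lies in the cap $\|p+w\|^2<8\varepsilon/i$. On the unit sphere of $E^4$, that cap has measure at most $C(\varepsilon/i)^{3/2}$ for an absolute constant $C$. Since $\sum i^{-3/2}<\infty$, we can fix $\varepsilon$, independently of $k$, so that the caps together cover less than half the sphere.

A direction $(1,u)$ has positive reduced cost at every unit $p\ne-u$, and the starting points have positive reduced cost at every unit $p$. Thus some unit $p$ gives positive reduced cost to every column in hand except $(-1,0)$, whose reduced cost is $0$ for all $p$. Lengthening $p$ slightly gives a floor $(p,-1)$ of $K_k$ with $\|p\|>1$.

*The run continues.* Since $(-1,0)\in K_k$, it follows that $c_k=-1$. The optimal prices form a polytope, bounded by 2.1, which is not contained in the unit ball. Let $p^k$ be a vertex of norm greater than $1$. Four columns whose constraints determine this vertex, together with the point $(-1,0)$ and the objective column $U_0$, form an optimal basis with prices $p^k$. This completes the induction.

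Hence $\lim c_k=-1>-1-\varepsilon$. By 1.5, no accumulation point of $(p^k,c_k)$ is even a floor of $K$. ///

**4.3 Remark:** The example uses the freedom, left open in [14], to choose among tied optimal bases. We do not decide whether a special rule for ties would rescue the radii $r_k=k$, or whether those radii always suffice for $m=2,3$.

## ACKNOWLEDGMENTS

The model, the method and the statements of Theorems 2.4 and 2.5 are Van Slyke's [14]. His method extends Dantzig's convex programming algorithm [5, Ch. 24].

Both lemmas of Section 2 rest on known ideas. Lemma 2.1 is the familiar boundedness of multipliers under a Slater condition. Lemma 2.2 is one step of the method of multipliers of Hestenes [6] and Powell [10]. The closest earlier work is Rockafellar's [12, 13], which shows, using convex duality theory, that this step raises the dual objective and recovers primal solutions from an optimal multiplier. The contribution here is to reverse that order: the step is verified directly and then serves as the proof of duality. I know of no earlier proof arranged in this way.

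Comparing a column's reduced cost at two iterations, as in (3.4), is the classical argument of Cheney and Goldstein [4], Kelley [7] and Dantzig [5]; see also [8]. For compact $K^1$, Theorem 3.3 is essentially that argument, with Lemma 2.1 replacing the cone construction of [14, II.3.5]. Mutapcic and Boyd [9] count disjoint balls of equal radius to prove convergence of a cutting-set method. Here the radii shrink, in order to admit unbounded columns.
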